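# Scalable $\mathcal H_2$ Bounds beyond Common Quadratic Lyapunov Functions for Multi-Agent Systems with Heterogeneous Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear matrix inequalities can bound the $\mathcal H_2$-norm of very large multi-agent systems whose links lose packets with uncertain, heterogeneous probabilities. For consensus problems, however, the known bound can grow much faster than the norm. This paper strengthens the test of Hespe and Werner for undirected graphs and keeps its linear scaling. The main tool is an inequality for products of dependent random matrices, which combines a Lyapunov inequality forward in time with a second one backward in time. Suppose that the loss is symmetric, and that the agents satisfy both inequalities and have infinite $\mathcal H_2$-norm in isolation. Then the new bound on the squared norm per agent is tight up to a constant factor and an additive constant, on all connected graphs with Laplacian eigenvalues below a fixed level. For weakly coupled agents with one integrating mode and probabilities bounded away from 0 and 1, it is asymptotically equal to the worst case. For $N$ single integrators on a ring, it improves the squared bound from every common quadratic Lyapunov function by a factor of order $N$.

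## I. Introduction

An analysis method for multi-agent systems (MASs) should remain both tractable and informative as the network grows. For identical agents with ideal communication, diagonalizing the graph Laplacian achieves both goals [2]. Random packet loss destroys this decomposition.

A lossy MAS can be modelled as a Markov jump linear system [3]. This gives exact stability tests [4] and exact performance formulas [5], whose size grows with the number of link configurations and hence exponentially with the number of links. Linearly scaling conditions were obtained in [6] for Bernoulli loss with a single probability. Hespe and Werner [1] extended them to heterogeneous probabilities and Markov links, by confining all probabilities to an interval and applying the full block S-procedure [7]. They observed that their bound deteriorates with the agent count $N$, and attributed this to the block-repeated Lyapunov matrix.

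Sharper results exist for narrower models. Without loss, the squared $\mathcal H_2$-norm of single-integrator consensus is governed by $K=\sum_{i\ge2}1/\lambda_i$, where $\lambda_i$ are the Laplacian eigenvalues [8], [9]. Vizuete, Frasca and Panteley [10] proved spectral bounds of this kind for scalar agents with independent, identically distributed symmetric update matrices. In the corresponding situation, the bound of [1] has order at least $N/\lambda_2$. We show that removing the block structure does not close this gap, and that using the loss statistics in both directions of time does.

Section II specifies the model, and Section III proves three lemmata on second moments. Section IV derives the new bound and quantifies its conservatism. Section V gives examples, and Section VI concludes.

### A. Contribution

The main result is Theorem 4, a linear matrix inequality (LMI) test for mean-square stability and $\mathcal H_2$-performance that grows linearly with $N$. It has the following properties.

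1. It contains the main result of [1], Theorem 6 there, as a special case (Proposition 5).
2. Under two agent-sized Lyapunov conditions, it gives a squared bound of order $K$ (Corollary 6). If the isolated agent has infinite $\mathcal H_2$-norm, this order is correct up to a term $O(N)$, for every connected graph with $\lambda_N$ below a fixed level and every loss process covered (Theorem 7).
3. For weakly coupled agents with one integrating mode and probabilities bounded away from 0 and 1, it gives the worst case over the loss model of [1] up to a factor $1+o(1)$, uniformly over connected graphs (Theorem 8).
4. For single integrators on a ring, it gives a squared bound $O(N^2)$, while every common quadratic Lyapunov function gives at least order $N^3$ (Proposition 9).

As in [1], the graph is undirected and both directions of a link have the same probabilities. We claim no tightness for agents that fail the two Lyapunov conditions, such as double integrators, or for outputs that do not observe a marginally stable mode of the isolated agent.

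### B. Notation and Definitions

We write $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_X^2=x^\top Xx$, and $\iota_a$ for the $a$th unit vector. A symmetric matrix $P$ is identified with its quadratic form, so that $P(\xi,v)$ is its value at the stacked vector $(\xi,v)$. The symbol $*$ stands for a factor determined by symmetry.

The graph has at least one edge. Each edge $e=\{a,b\}$ gives one column $\phi_e=\iota_a-\iota_b$ of the incidence matrix $\Phi$. The nominal Laplacian $L=\Phi\Phi^\top$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $u_i$.

## II. Multi-Agent Systems with Packet Loss

### A. Decomposable Jump Linear Systems

Let $\theta_k^{ab}\in\{0,1\}$ indicate whether agent $a$ receives the packet of agent $b$ at step $k$, and let $\theta_k$ collect these variables. The Laplacian at step $k$ is

$$L_k=\sum_{e=\{a,b\}}\big(\theta_k^{ab}\iota_a-\theta_k^{ba}\iota_b\big)\phi_e^\top .$$

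The loss is *symmetric* if $\theta_k^{ab}=\theta_k^{ba}$ throughout. In that case $L_k=\Phi\Theta_k\Phi^\top$ with a diagonal matrix $0\preceq\Theta_k\preceq I$.

As in [1], [6], each system matrix has the form $I\otimes M^d+L_k\otimes M^c+L\otimes M^p$. We denote the triple $(M^d,M^c,M^p)$ by $M$, and we stack and transpose triples componentwise. Let $\mathcal I$ be either $\{1,\dots,N\}$ or $\{i:\lambda_i>0\}$, and put $U=[u_i]_{i\in\mathcal I}$ and $\Lambda=U^\top LU$. We study

$$G:\quad x_{k+1}=A_kx_k+B_kw_k,\qquad z_k=C_kx_k+D_kw_k,$$

where, for $M\in\{A,B,C,D\}$,

$$M_k=I\otimes M^d+U^\top L_kU\otimes M^c+\Lambda\otimes M^p .\tag{1}$$

The first choice of $\mathcal I$ gives the whole MAS in orthogonal coordinates. The second gives its disagreement dynamics, which are autonomous because $L_k$ vanishes on $\ker L$.

**Definition 1 (Stability and $\mathcal H_2$-Norm).** $G$ is mean-square stable if $w=0$ implies $\mathbb E\|x_k\|^2\to0$ for every $x_0$. With $\Xi_k=A_{k-1}\cdots A_1B_0$, its $\mathcal H_2$-norm is given by

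$$\|G\|_{\mathcal H_2}^2=\mathbb E\|D_0\|_F^2+\sum_{k\ge1}\mathbb E\|C_k\Xi_k\|_F^2 .$$

For Markov loss, this is the norm used in [1], [3].

### B. Packet Loss Forward and Backward in Time

Let $J\subseteq[0,1]$ be a closed interval. We call $\theta_k$ *$J$-regular* given a $\sigma$-algebra if, conditionally on it, both variables of each edge have the same mean, this mean lies in $J$, and variables of different edges are uncorrelated.

**Assumption 1.** For $J=[\rho_l,\rho_u]$, every $\theta_k$ is $J$-regular given $(\theta_j)_{j<k}$.

**Assumption 2.** The loss is symmetric, and there is an interval $J'$ such that every $\theta_k$ is $J'$-regular given some $\sigma$-algebra for which $(\theta_j)_{j>k}$ is measurable.

Assumption 1 permits arbitrary memory. Every symmetric loss satisfies Assumption 2 with $J'=[0,1]$, by conditioning on the whole process.

The model of [1] has independent edges and consists of two cases.

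- **(M)** The loss is symmetric and each edge is a Markov chain. Its success probability is $p_e$ after a success, $q_e$ after a failure and $\eta_e$ at $k=0$, all in $J$.
- **(B)** The $\theta_k$ are independent, and identically distributed for $k\ge1$. The two directions of an edge have the same success probability in $J$, but may fail separately.

Both cases satisfy Assumption 1. A stationary two-state chain is reversible, so (M) with a stationary start also satisfies Assumption 2 with $J'=J$.

## III. Second Moments with Heterogeneous Probabilities

We first treat a single time step. The following condition is a variant of the multiplier condition of [1] in which the weights may depend on the eigenvalue.

**Definition 2 (Modal Certificate).** Let $X_i\succeq0$ and $T_i$, $i\in\mathcal I$, be symmetric. We write $X_i\xrightarrow{M,J}T_i$ if there are symmetric $W$ and $P$, independent of $i$, such that $W\succeq X_i$ and

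$$\begin{bmatrix}I\\ \alpha I\end{bmatrix}^\top P\begin{bmatrix}I\\ \alpha I\end{bmatrix}\succeq2\alpha(1-\alpha)M^{c\top}WM^c\qquad\forall\alpha\in J,\tag{2}$$

$$[*]^\top X_i\begin{bmatrix}M^d+\lambda_iM^p&\lambda_iM^c\end{bmatrix}+\lambda_iP\preceq\begin{bmatrix}T_i&0\\0&0\end{bmatrix}\qquad\forall i\in\mathcal I.\tag{3}$$

*Remark.* Condition (2) has an exact finite form. By the matrix Markov–Lukács theorem [14], a symmetric matrix polynomial of degree at most two is positive semidefinite on $[\rho_l,\rho_u]$, $\rho_l<\rho_u$, if and only if it equals $[I\ \ \alpha I]S_0[I\ \ \alpha I]^\top+(\alpha-\rho_l)(\rho_u-\alpha)S_1$ for some $S_0,S_1\succeq0$. No gridding is needed.

**Lemma 1.** If $X_i\xrightarrow{M,J}T_i$ and $\theta_k$ is $J$-regular given $\mathcal F$, then

$$\mathbb E\big[M_k^\top\operatorname{diag}(X_i)M_k\mid\mathcal F\big]\preceq\operatorname{diag}(T_i).$$

*Proof.* All expectations are conditional on $\mathcal F$. Let $\alpha_e$ be the mean on edge $e$. Fix $\xi=(\xi_i)$ and put $y_e=(\phi_e^\top U\otimes I)\xi$. The vectors $\psi_i=\Phi^\top u_i/\sqrt{\lambda_i}$, $\lambda_i>0$, are orthonormal, and we can write

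$$(y_e)_e=\sum_i\sqrt{\lambda_i}\,\psi_i\otimes\xi_i,\qquad(\alpha_ey_e)_e=\sum_i\sqrt{\lambda_i}\,\psi_i\otimes v_i+v^\perp,$$

where $(\psi_i^\top\otimes I)v^\perp=0$ for all $i$. Set $v_i=0$ if $\lambda_i=0$. The $i$th block of $\mathbb E[M_k\xi]$ is then $(M^d+\lambda_iM^p)\xi_i+\lambda_iM^cv_i$.

The centred part of $M_k\xi$ is $\sum_eU^\top n_e\otimes M^cy_e$, where

$$n_e=(\theta_k^{ab}-\alpha_e)\iota_a-(\theta_k^{ba}-\alpha_e)\iota_b .$$

The $n_e$ are uncorrelated, and $\mathbb E\|n_e\|^2=2\alpha_e(1-\alpha_e)$. Since $X_i\preceq W$ and $UU^\top\preceq I$, the expected weighted square of the centred part is at most

$$\sum_e2\alpha_e(1-\alpha_e)\|M^cy_e\|_W^2\le\sum_eP(y_e,\alpha_ey_e)=\sum_i\lambda_iP(\xi_i,v_i)+\|v^\perp\|^2_{I\otimes P_{22}} .$$

Here $P_{22}$ is the lower right block of $P$. It is negative semidefinite, by (3) for any $\lambda_i>0$. Add the weighted square of the mean and apply (3) to each $(\xi_i,v_i)$. ∎

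For a common weight, the multiplier can be eliminated. Fix $\bar\lambda\ge\lambda_N$ and define

$$\mathcal S^M_\alpha(X)=[*]^\top X\big(M^d+\bar\lambda(M^p+\alpha M^c)\big)+2\alpha(1-\alpha)\bar\lambda\,M^{c\top}XM^c .$$

**Lemma 2.** Let $X\succeq0$, $M^{d\top}XM^d\preceq T$ and $\mathcal S_\alpha^M(X)\preceq\bar T$ for all $\alpha\in J$. Then $X\xrightarrow{M,J}T+(\lambda_i/\bar\lambda)(\bar T-T)$.

*Proof.* Take $W=X$, and define $P$ by equality in (3) at $\lambda=\bar\lambda$ with weight $\bar T$ on the right. Then (2) is the inequality $\mathcal S_\alpha^M(X)\preceq\bar T$. The left side of (3) is matrix convex in $\lambda$ and the right side is affine. Since (3) holds at $0$ and $\bar\lambda$, it holds in between. ∎

A quadratic Lyapunov function has to allow for every impulse response ending up in the slowest mode. The next lemma shows that they cannot all do so at once.

**Lemma 3.** Let $H,Q\succeq0$ be of equal size and $\Omega=\operatorname{diag}(d_1,\dots,d_m)$ with $d_i\in[0,1)$. Let $A_1,A_2,\dots$ be bounded random matrices with

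$$\mathbb E\big[A_k^\top(I\otimes H)A_k\mid A_j,\ j<k\big]\preceq\Omega\otimes H\tag{4}$$

for all $k$. Put $\Psi_k=A_k\cdots A_1$, $\Psi_0=I$, and $t_k=\mathbb E\operatorname{tr}\big((I\otimes H)\Psi_k(I\otimes Q)\Psi_k^\top\big)$.

1. If $\mathbb E[A_k(I\otimes Q)A_k^\top\mid A_j,\ j>k]\preceq\Omega\otimes Q$ for all $k$, then $t_k\le\operatorname{tr}(HQ)\sum_id_i^k$.
2. If this inequality holds with $I\otimes Q$ on the right, then $\sum_{k\ge0}t_k\le2\operatorname{tr}(HQ)\sum_i(1-d_i)^{-1}$.

*Proof.* Put $\tau=\operatorname{tr}(HQ)$, order the indices so that $d_1\ge\dots\ge d_m$, and set $d_{m+1}=0$. For symmetric $m\times m$ matrices $R,S$, define

$$f_{a,k}(R,S)=\mathbb E\operatorname{tr}\big((R\otimes H)\Psi(S\otimes Q)\Psi^\top\big),\qquad\Psi=A_{a+k}\cdots A_{a+1}.$$

This form is bilinear and nonnegative on positive semidefinite pairs, hence monotone on them. Also $f_{a,0}(R,S)=\tau\operatorname{tr}(RS)$.

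*Part 1.* Conditioning the last factor on the past, or the first factor on the future, gives for $R,S\succeq0$

$$f_{a,k+1}(I,S)\le f_{a,k}(\Omega,S),\qquad f_{a,k+1}(R,I)\le f_{a+1,k}(R,\Omega).\tag{5}$$

We claim that, for all $a$ and all orthogonal projections $R,S$ of which at least one has rank at most $n$,

$$f_{a,k}(R,S)\le\tau\sum_{i\le n}d_i^k .$$

This holds for $k=0$. Assume it for $k$, and first let $\operatorname{rank}S\le n$. Write $\Omega=\sum_j(d_j-d_{j+1})E_j$, where $E_j$ projects onto the first $j$ coordinates. By monotonicity and (5),

$$\begin{aligned}f_{a,k+1}(R,S)&\le\sum_j(d_j-d_{j+1})f_{a,k}(E_j,S)\\&\le\tau\sum_j(d_j-d_{j+1})\sum_{i\le\min\{j,n\}}d_i^k=\tau\sum_{i\le n}d_i^{k+1}.\end{aligned}$$

If $\operatorname{rank}R\le n$, use the second inequality of (5) in the same way. This proves the claim. Now take $a=0$ and $R=S=I$.

*Part 2.* Put $s_i=1-d_i$ and $t_{k,i}=f_{0,k}(\iota_i\iota_i^\top,I)$, so that $t_k=\sum_it_{k,i}$. Repeated conditioning on the future gives $0\le t_{k,i}\le\tau$. By (4), $\sum_is_it_{k,i}\le t_k-t_{k+1}$, and $t_k$ decays geometrically. Summation by parts therefore gives $\sum_{k,i}(k+1)s_it_{k,i}\le\sum_kt_k$. Hence

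$$\sum_kt_k\le\sum_{k,i}\big(2-(k+1)s_i\big)t_{k,i}\le\tau\sum_i\int_0^{2/s_i}(2-ts_i)\,dt=\tau\sum_i\frac2{s_i}.\qquad∎$$

*Remark.* For deterministic matrices and scalar $H,Q$, part 1 follows from Horn's singular value inequality [11]. Singular value estimates of this type are used for inhomogeneous Markov chains in [12]. The scalar case with independent symmetric factors corresponds to the upper bound in [10]. The simultaneous induction over both directions of time is what permits dependent factors and two different weights. Part 2 follows Nash's idea [13] of combining dissipation with an a priori bound.

## IV. Analysis with Uncertain Probabilities

### A. Robust Performance

**Theorem 4 ($\mathcal H_2$-Norm Bound).** Let Assumption 1 hold. Suppose that there are $Y_i\succeq0$, $H\succeq0$, $T_i\prec Y_i+H$, symmetric $Z_i$ and $d_i\in[0,1)$ such that

$$\operatorname{diag}(Y_i,I)\xrightarrow{[A;C],J}T_i,\qquad\operatorname{diag}(Y_i,I)\xrightarrow{[B;D],J}Z_i,\tag{6}$$

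$$H\xrightarrow{A,J}d_iH.\tag{7}$$

Then $G$ is mean-square stable. If $H=0$, then $\|G\|_{\mathcal H_2}^2\le\sum_i\operatorname{tr}Z_i$.

For general $H$, suppose in addition that Assumption 2 holds and that $Q\succeq0$ satisfies

$$I\xrightarrow{B^\top,J'}Q,\tag{8}$$

$$Q\xrightarrow{A^\top,J'}d_iQ.\tag{9}$$

Then, with $\chi=1$,

$$\|G\|_{\mathcal H_2}^2\le\sum_{i\in\mathcal I}\operatorname{tr}Z_i+\chi\operatorname{tr}(HQ)\sum_{i\in\mathcal I}\frac1{1-d_i}.\tag{10}$$

If (9) is weakened to $Q\xrightarrow{A^\top,J'}Q$, then (10) holds with $\chi=2$.

*Proof.* Choose $t$ with $t(1-d_i)\ge1$ for all $i$. Then $T_i+td_iH\prec Y_i+tH$. By Lemma 1, the nonnegative form $\operatorname{diag}(Y_i+tH)$ decreases in conditional expectation by at least a fixed multiple of $\|x_k\|^2$ per step. Thus $\sum_k\mathbb E\|x_k\|^2<\infty$, which proves stability.

Let $V_k=\mathbb E\operatorname{tr}(\Xi_k^\top\operatorname{diag}(Y_i)\Xi_k)$ and $h_k=\mathbb E\operatorname{tr}(\Xi_k^\top(I\otimes H)\Xi_k)$. Lemma 1 and (6) give

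$$V_1+\mathbb E\|D_0\|_F^2\le\sum_i\operatorname{tr}Z_i,\qquad V_{k+1}+\mathbb E\|C_k\Xi_k\|_F^2\le V_k+h_k .$$

Summing over $k$ yields

$$\|G\|_{\mathcal H_2}^2\le\sum_i\operatorname{tr}Z_i+\sum_{k\ge1}h_k,\tag{11}$$

which settles the case $H=0$.

For symmetric loss, $M_k^\top$ has the form (1) with the transposed triple. Lemma 1 and (8) therefore give $\mathbb E[B_0B_0^\top\mid\theta_j,\ j>0]\preceq I\otimes Q$. Since $\Xi_k=\Psi_{k-1}B_0$, it follows that $h_k\le t_{k-1}$, in the notation of Lemma 3. By Lemma 1 and the tower property, (7) and either version of (9) supply the hypotheses of the corresponding part of Lemma 3. Inserting its conclusion in (11) gives (10). ∎

For fixed $d_i$, the conditions are $O(N)$ LMIs of agent size. Conditions (8) and (9) can be solved for $Q$ first, after which the bound is linear in the remaining variables.

**Proposition 5.** Every solution of the LMIs of [1, Theorem 6] gives a solution of (6) and (7) with $H=0$, $Y_i=Y$ and the same $Z_i$.

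*Proof.* Condition (7) is trivial. Let $X=\operatorname{diag}(Y,I)$, and let $(M,T_i)$ be $([A;C],Y)$ or $([B;D],Z_i)$. For $\lambda_i=0$, the LMIs of [1] are the strict form of (3). For $\lambda_i>0$, they state that

$$\|(M^d+\lambda_iM^p)\xi+\sqrt{\lambda_i}s_1\|_X^2+2\|s_2\|_X^2+\tilde P(s_1,s_2,s_3,s_3,\sqrt{\lambda_i}M^c\xi)-\|\xi\|_{T_i}^2$$

is negative definite in $(\xi,s_1,s_2,s_3)$. The multiplier satisfies $\tilde P(ay_1,by_1,ay_2,y_1,y_2)\ge0$ whenever $a,b\ge0$, $a^2\in J$ and $a^2+b^2=1$. Put $W=X$ and

$$P(\xi,v)=\max_{s_2,s_3}\big\{2\|s_2\|_X^2+\tilde P(M^cv,s_2,s_3,s_3,M^c\xi)\big\}.$$

The maximized expression is strictly concave in $(s_2,s_3)$, so $P$ is a quadratic form. The choice $a^2=\alpha$, $s_2=abM^c\xi$, $s_3=aM^c\xi$ proves (2). Substituting $\sqrt{\lambda_i}(M^cv,s_2,s_3)$ for $(s_1,s_2,s_3)$ in the LMI and maximizing proves (3). By strictness, $T_i=Y$ may be decreased slightly, so that $T_i\prec Y$. ∎

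From here on, the graph is connected, $\mathcal I=\{2,\dots,N\}$, $\lambda_N\le\bar\lambda$ and $K=\sum_{i\ge2}1/\lambda_i$. The next result states the Lyapunov conditions without reference to the graph. It also treats non-stationary starts and non-symmetric loss.

**Corollary 6.** Let $H,Q\succ0$ and $0<\varepsilon\le1/(2\bar\lambda)$ satisfy

$$A^{d\top}HA^d\preceq H,\qquad\mathcal S_\alpha^A(H)\preceq(1-\varepsilon\bar\lambda)H\quad\forall\alpha\in J,\tag{12}$$

$$A^dQA^{d\top}\preceq Q,\qquad\mathcal S_\alpha^{A^\top}(Q)\preceq(1-\varepsilon\bar\lambda)Q\quad\forall\alpha\in J.\tag{13}$$

Let (6) hold as in Theorem 4, and let (8) hold on $[0,1]$. Then $G$ is mean-square stable and

$$\|G\|_{\mathcal H_2}^2\le\gamma^2:=\sum_i\operatorname{tr}Z_i+\frac{\chi\operatorname{tr}(HQ)}{\varepsilon}K\tag{14}$$

in each of the following cases.

- **(i)** Assumptions 1 and 2 hold with $J'=J$. Here $\chi=1$.
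- **(ii)** The loss follows (M) and $0<\rho_l\le\rho_u<1$. Here
$$\chi=\exp\frac{2\ell\Delta^2}{(1-\Delta)\min\{\rho_l,1-\rho_u\}},$$
where $\Delta=\rho_u-\rho_l$, and $\ell\ge0$ satisfies $\mathcal S_\alpha^{A^\top}(Q)-\mathcal S_{\alpha'}^{A^\top}(Q)\preceq\ell|\alpha-\alpha'|Q$ on $[0,1]$.
- **(iii)** The loss follows (B), $\rho_l>0$, $A^p=0$, $B^c=0$, and $2(1-\rho_l)\bar\lambda A^cQA^{c\top}\preceq\nu\varepsilon Q$ for some $\nu<1$. Here $\chi=1/(1-\nu)$.
- **(iv)** The loss is symmetric and satisfies Assumption 1, and the second inequality in (13) is replaced by $\mathcal S_\alpha^{A^\top}(Q)\preceq Q$ for all $\alpha\in[0,1]$. Here $\chi=2$.

*Proof.* Put $d_i=1-\varepsilon\lambda_i\ge1/2$. Lemma 2 gives (7), so stability and (11) hold in all cases. It also gives the required version of (9) in cases (i) and (iv), which therefore follow from Theorem 4.

*Case (ii).* Fix an edge and let $\eta_k=\mathbb P(\theta_k=1)\in J$. Then $|\eta_{k+1}-\eta_k|\le\Delta^{k+1}$. By Bayes' rule,

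$$\mathbb P(\theta_k=1\mid\theta_{k+1}=1)=p-p\,\frac{\eta_{k+1}-\eta_k}{\eta_{k+1}},$$

$$\mathbb P(\theta_k=1\mid\theta_{k+1}=0)=q-(1-q)\,\frac{\eta_{k+1}-\eta_k}{1-\eta_{k+1}}.$$

Given the future, the edges are thus independent, with means within $\delta_k=\Delta^{k+1}/\min\{\rho_l,1-\rho_u\}$ of $J$. On this larger interval, $\mathcal S_\alpha^{A^\top}(Q)\preceq(1-\varepsilon\bar\lambda+\ell\delta_k)Q$. Lemmata 1 and 2, together with $d_i\ge1/2$, give

$$\mathbb E[A_k(I\otimes Q)A_k^\top\mid\theta_j,\ j>k]\preceq(1+2\ell\delta_k)\,\Omega\otimes Q .$$

Apply Lemma 3 to the matrices $A_k/\sqrt{1+2\ell\delta_k}$. Since $\prod_{k\ge1}(1+2\ell\delta_k)\le\chi$, we get $t_k\le\chi\operatorname{tr}(HQ)\sum_id_i^k$. As before $h_k\le t_{k-1}$, and (14) follows.

*Case (iii).* For $k\ge1$, let $\alpha_e$ be the success probabilities, and put $\bar L=U^\top\mathbb E[L_k]U$ and $\bar A=I\otimes A^d+\bar L\otimes A^c$. Then $0\prec\bar L\preceq\Lambda$. Symmetric loss with the same probabilities has the same mean, so Lemmata 1 and 2 and Jensen's inequality give

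$$\bar A^\top(I\otimes H)\bar A\preceq\Omega\otimes H,\qquad\bar A(I\otimes Q)\bar A^\top\preceq\Omega\otimes Q\preceq(I-\varepsilon\bar L)\otimes Q .$$

As $\bar A$ commutes with $\bar L\otimes I$, iterating the second inequality gives

$$\sum_{j\ge0}\bar A^j(I\otimes Q)\bar A^{j\top}\preceq(\varepsilon\bar L)^{-1}\otimes Q .\tag{15}$$

The matrix $\Gamma=\sum_{k\ge1}\mathbb E[\Xi_k\Xi_k^\top]$ is finite by stability. Put $\Gamma_e=(\phi_e^\top U\otimes I)\Gamma(U^\top\phi_e\otimes I)$. With $n_e$ as in Lemma 1, independence gives

$$\Gamma=\sum_{j\ge0}\bar A^jS\bar A^{j\top},\qquad S=B_0B_0^\top+\sum_eU^\top\mathbb E[n_en_e^\top]U\otimes A^c\Gamma_eA^{c\top}.$$

Let $\beta$ be the least number with $S\preceq\beta I\otimes Q$. From $\bar L\succeq\alpha_eU^\top\phi_e\phi_e^\top U$ we get $\alpha_e\phi_e^\top U\bar L^{-1}U^\top\phi_e\le1$. Hence (15) yields $\alpha_e\Gamma_e\preceq(\beta/\varepsilon)Q$. Moreover,

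$$\mathbb E[n_en_e^\top]\preceq2\alpha_e(1-\rho_l)(\iota_a\iota_a^\top+\iota_b\iota_b^\top),$$

all degrees are at most $\bar\lambda$, and the deterministic matrix $B_0$ satisfies $B_0B_0^\top\preceq I\otimes Q$ by (8). Therefore $S\preceq(1+\beta\nu)I\otimes Q$, and $\beta\le\chi$. Lemma 3 for the constant sequence $\bar A$ now gives

$$\sum_kh_k=\operatorname{tr}\big((I\otimes H)\Gamma\big)\le\chi\operatorname{tr}(HQ)K/\varepsilon.\qquad∎$$

*Remark.* Conditions (6) and (8) do not restrict the agents. By Lemma 2, they hold with $Y_i=0$ and a fixed $Z_i=Z$ once $H$ and $Q$ are scaled up, and these choices are independent of the graph.

Condition (12) holds whenever the stability LMIs of [1, Theorem 5] hold at $\bar\lambda$ and, non-strictly, at $0$. To see this, repeat the proof of Proposition 5 with $M=A$ and put $v=\alpha\xi$ in (3).

Condition (13) is the same test for the transposed agent. It follows from (12) if $A^p=0$ and $A^c=bc^\top$ with $(A^d,b,c^\top)$ a minimal single-input single-output realization. Indeed, uniqueness of minimal realizations gives an invertible $S$ with $SA^dS^{-1}=A^{d\top}$ and $SA^cS^{-1}=A^{c\top}$, and one can take $Q=S^{-\top}HS^{-1}$.

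### B. Conservatism

The first result compares the bound with the norm under each individual loss process.

**Theorem 7 (Sharp Order).** Fix the agent matrices, $J$, $\bar\lambda$ and one case of Corollary 6, with graph-independent data as in the preceding remark. Suppose that $\sum_k\|C^d(A^d)^kB^d\|_F^2=\infty$. Then there are constants $c_1,c_2,c_3>0$ such that

$$c_1K-c_2N\le\|G\|_{\mathcal H_2}^2\le\gamma^2\le c_3K$$

for every connected graph with $\lambda_N\le\bar\lambda$ and every loss process in that case. In particular, $\gamma^2=O(\|G\|_{\mathcal H_2}^2+N)$ uniformly.

If also $B^c=B^p=0$, then every bound $\gamma_0$ obtained from [1, Theorem 6] satisfies $\gamma_0^2\ge(N-1)(c_1/\lambda_2-c_2)$.

*Proof.* The upper bound follows from (14) and $N-1\le\bar\lambda K$. Below, $c$ denotes constants that are independent of the graph, the loss, $i$ and $k$.

Let the loss first be symmetric. Fix $i$, and let $\Xi_k^{(i)}=\Xi_k(\iota_i\otimes I)$ be the response to impulses in mode $i$. Put $a_k^2=\mathbb E\|(\Lambda^{1/2}\otimes I)\Xi_k^{(i)}\|_F^2$. Summing (4) with $\Omega=I-\varepsilon\Lambda$ gives $\sum_ka_k^2\le c$.

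Since $L_k=\Phi\Theta_k\Phi^\top$ and $\|\Phi^\top u_i\|=\sqrt{\lambda_i}$, the coupling terms in the $i$th block rows of $A_k\Xi_k^{(i)}$ and $C_k\Xi_k^{(i)}$ have root mean square at most $c\sqrt{\lambda_i}\,a_k$. The $i$th block row of $\Xi_1^{(i)}$ is $B^d+O(\lambda_i)$, and $A^d$ is power bounded by (12). By variation of constants, the $i$th block row of $C_k\Xi_k^{(i)}$ therefore differs from $F_k=C^d(A^d)^{k-1}B^d$, in root mean square, by at most

$$c\lambda_i+c\sqrt{\lambda_i}\sum_{j\le k}a_j\le c\sqrt{\lambda_ik}.$$

It follows that $\mathbb E\|C_k\Xi_k^{(i)}\|_F^2\ge\frac12\|F_k\|_F^2-c\lambda_ik$.

The sequence $F_k$ is the sum of a trigonometric polynomial and an exponentially decaying term. The former is non-zero by hypothesis, so $\sum_{k\le n}\|F_k\|_F^2\ge c_0n-c$ for some $c_0>0$ and all $n$. Take $n=\lfloor\vartheta/\lambda_i\rfloor$ with a sufficiently small fixed $\vartheta>0$. Then

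$$\sum_{k\ge1}\mathbb E\|C_k\Xi_k^{(i)}\|_F^2\ge\frac{c_0\vartheta/2-c\vartheta^2}{\lambda_i}-c\ge\frac{c_1}{\lambda_i}-c_2 .\tag{16}$$

Summing over $i$ gives the lower bound.

In case (iii), Jensen's inequality bounds $\|G\|_{\mathcal H_2}$ from below by the norm of the mean system. That system has a Laplacian of the form $\Phi\Theta\Phi^\top$ with $0\preceq\Theta\preceq I$ and satisfies (4), so the same argument applies.

Finally, take a solution of the LMIs of [1], and consider symmetric Bernoulli loss with probability $\rho_l$. By Proposition 5 and Lemma 1, the left side of (16) for $i=2$ is at most $\operatorname{tr}(B^{d\top}YB^d)$. Putting $v=\alpha\xi$ in (3) shows that $Z_j\succeq B^{d\top}YB^d$ for every $j$. Summing over the $N-1$ indices proves the last claim. ∎

Under weak coupling, the constant is sharp as well.

**Theorem 8 (Asymptotic Exactness).** Let $0<\rho_l\le\rho_u<1$, $A^p=0$ and $A^c=\kappa A^1$, and let $B,C,D$ have only their decoupled components. Suppose that $1$ is a simple eigenvalue of $A^d$, with right and left eigenvectors $r,l$ normalized by $l^\top r=1$, and that all other eigenvalues lie in the open unit disc. Assume

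$$g=-l^\top A^1r>0,\qquad h=\|C^drl^\top B^d\|_F^2>0,$$

and put $\gamma_*^2=hK/(2g\kappa\rho_l)$. For every $\zeta>0$, there is $\mu_0>0$ with the following property. For every connected graph and every $\kappa>0$ with $\kappa\lambda_N\le\mu_0$, Corollary 6 provides a bound $\gamma$, valid for all losses in (M) and (B), such that

$$(1-\zeta)\gamma_*^2\le\sup_{\text{(M), (B)}}\|G\|_{\mathcal H_2}^2\le\gamma^2\le(1+\zeta)\gamma_*^2 .$$

*Proof.* Take $\bar\lambda=\lambda_N$ and $\mu=\kappa\lambda_N$. Since $\lambda_N\ge2$, we have $\kappa\le\mu/2$. Choose coordinates in which $A^d=\operatorname{diag}(1,A^f)$, $\|A^f\|<1$ and $r=l=\iota_1$. Put $E=\iota_1\iota_1^\top$ and $E'=I-E$. Fix $\omega\in(0,1)$ and $\sigma>0$, put $b=1+1/\omega$, and define

$$\begin{aligned}Q&=(1+\omega)\|B^{d\top}\iota_1\|^2E+b\|B^d\|^2E',\\H&=(1+2\omega)\|C^d\iota_1\|^2E+\sigma E',\\Y&=b\|C^d\|^2E'/(1-\|A^f\|^2).\end{aligned}$$

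Choosing first $\omega$ and then $\sigma$ small makes $\operatorname{tr}(HQ)$ arbitrarily close to $h$. Young's inequality gives

$$B^dB^{d\top}\preceq Q,\qquad A^{d\top}YA^d+C^{d\top}C^d\prec Y+H .$$

By Lemma 2 and continuity, (6) and (8) hold for all small $\mu$, with $Y_i=Y$ and $Z_i=Z:=B^{d\top}YB^d+D^{d\top}D^d$.

To verify (12), consider the quadratic forms

$$q_0(\xi)=\|\xi\|_H^2-\|A^d\xi\|_H^2,\qquad q_1(\xi)=2(A^d\xi)^\top HA^1\xi+2(1-\omega)g\|\xi\|_H^2 .$$

The form $q_0$ is nonnegative and vanishes only on multiples of $\iota_1$, and $q_1(\iota_1)<0$. By Finsler's lemma, $q_1-q_0/s_0$ is negative definite for some $s_0>0$. For $\alpha\in[0,1]$, put $s=\alpha\mu$. If $\mu\le s_0$, then

$$\xi^\top\mathcal S_\alpha^A(H)\xi-\big(1-2(1-\omega)gs\big)\|\xi\|_H^2\le s\big(q_1(\xi)-q_0(\xi)/s_0+2\mu\|A^1\xi\|_H^2\big).$$

The right side is nonpositive for small $\mu$. Thus (12) holds with $\varepsilon=2(1-\omega)g\kappa\rho_l$, and the transposed argument gives (13).

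In cases (ii) and (iii) of Corollary 6, we can take $\ell=O(\mu)$ and $\nu=O(\mu)$, so $\chi\to1$ as $\mu\to0$. Also, $(N-1)\operatorname{tr}Z\le\mu K\operatorname{tr}Z/\kappa=O(\mu)\gamma_*^2$. This proves the upper bound.

For the lower bound, take Bernoulli loss with all probabilities equal to $\rho_l$. By Jensen's inequality,

$$\|G\|_{\mathcal H_2}^2\ge\sum_{i\ge2}\sum_{k\ge0}\|C^d(A^d+s_iA^1)^kB^d\|_F^2,\qquad s_i=\kappa\rho_l\lambda_i\le\mu .$$

As $s\to0$, the matrix $A^d+sA^1$ has a simple eigenvalue $1-gs+O(s^2)$ with spectral projector $rl^\top+O(s)$. The remaining part of its powers decays at a uniform exponential rate. The inner sum is therefore $(1+o(1))h/(2gs_i)$, uniformly in $i$. ∎

The last result shows that a richer common Lyapunov matrix could not have achieved the same. It applies even to the non-scalable approach of enumerating all extreme probabilities with a single unstructured matrix.

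**Proposition 9.** Consider a ring of $N\ge3$ single integrators, with $A^d=B^d=C^d=1$, $A^c=-\kappa<0$ and all other components zero. Let $0<\rho_l<\rho_u$. Suppose that $X\succeq0$ satisfies $\mathbb E[A_k^\top XA_k]+I\preceq X$ for all Bernoulli losses with edge probabilities in $\{\rho_l,\rho_u\}$. Then the resulting bound $\operatorname{tr}X$ on $\|G\|_{\mathcal H_2}^2$ obeys

$$\operatorname{tr}X\ge\frac{(\rho_u-\rho_l)^2}{128\,\kappa\rho_l\rho_u^2}\cdot\frac{N-1}{\lambda_2}.$$

*Proof.* Put $\hat X=UXU^\top$ and $L_\alpha=\Phi\operatorname{diag}(\alpha_e)\Phi^\top$. Jensen's inequality and $L_\alpha\hat XL_\alpha\succeq0$ give

$$\kappa(\hat XL_\alpha+L_\alpha\hat X)\succeq UU^\top.\tag{17}$$

This inequality is affine in $\alpha$, so it holds whenever all $\alpha_e\in J$. Averaging over rotations of the ring preserves (17) and the trace, so we may assume that $\hat X$ is circulant. Let $x_j$ and $\hat\lambda_j$ be the eigenvalues of $\hat X$ and $L$ on the normalized Fourier vector $f_j$, $1\le j\le N-1$. Then $\hat\lambda_1=\lambda_2$. Testing (17) on $f_1$ with $\alpha\equiv\rho_l$ gives $x_1\ge1/(2\kappa\rho_l\lambda_2)$.

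For $j\ne1$, give the edge $\{t,t+1\}$ the weight

$$\alpha_t=\tfrac12(\rho_l+\rho_u)+\delta\cos\big(2\pi(j-1)t/N\big),\qquad\delta=\tfrac12(\rho_u-\rho_l).$$

Then $|f_1^*L_\alpha f_j|\ge\frac\delta2(\hat\lambda_1\hat\lambda_j)^{1/2}$, while $f_n^*L_\alpha f_n\le\rho_u\hat\lambda_n$ for all $n$. The compression of the left side of (17) to $f_1,f_j$ has nonnegative determinant. Hence

$$(x_1+x_j)^2\delta^2/4\le4\rho_u^2x_1x_j,$$

and so $x_j\ge\delta^2x_1/(16\rho_u^2)$. The last inequality also holds for $j=1$. Summing over $j$ completes the proof. ∎

On the ring, $\lambda_2=4\sin^2(\pi/N)$ and $K=(N^2-1)/12$. The lower bound of Proposition 9 is thus of order $N^3$, whereas (14) is of order $N^2$ for any sufficiently small fixed $\kappa$.

## V. Application Example

Consider the single integrators of Proposition 9 with $N=10\,000$, $\kappa=0.1$, $J=[0.4,0.6]$ and symmetric loss. With $\bar\lambda=4$,

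$$\mathcal S_\alpha^A(1)=1-0.72\alpha+0.08\alpha^2 .$$

We can therefore take $\varepsilon=0.0688$, $\ell=0.72$, $Y_i=Z_i=0$, $Q=1$ and $H\downarrow1$.

Homogeneous Bernoulli loss with probability $\rho_l$ has $\|G\|^2_{\mathcal H_2}\ge K/(2\kappa\rho_l)$, by Jensen's inequality. The LMIs of [1] force $Z_i\ge Y\ge1/(2\kappa\rho_l\lambda_2)$. The following values are evaluations of these closed formulas, of (14) and of Proposition 9.

| Quantity | Value for $\lVert G\rVert_{\mathcal H_2}$ |
|---|---|
| Worst case over stationary Markov links | at least $10\,206$ |
| Corollary 6(i), stationary Markov links | at most $11\,006$ |
| Corollary 6(ii), any initial probabilities in $J$ | at most $12\,043$ |
| Corollary 6(iv), arbitrary memory | at most $15\,565$ |
| Any bound from a common quadratic Lyapunov function | above $23\,000$ |
| Any bound from [1, Theorem 6] | above $560\,000$ |

For stationary Markov links, the new bound is within 8% of the worst case. The bound of [1] is more than fifty times larger.

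As a second example, take the mass with friction from [1],

$$A^d=\begin{bmatrix}1&1\\0&0.1\end{bmatrix},\qquad B^d=\begin{bmatrix}0\\1\end{bmatrix},\qquad C^d=\begin{bmatrix}1&0\end{bmatrix},\qquad A^c=-\kappa B^dC^d .$$

Here the performance output is the deviation of the positions from their average, instead of the Laplacian-weighted positions used in [1]. We have $g=10/9$ and $h=100/81$. For $0<\rho_l\le\rho_u<1$, Theorem 8 shows that the new squared bound and the worst-case squared norm both equal

$$(1+o(1))\,\frac{5K}{9\kappa\rho_l}\qquad\text{as }\kappa\lambda_N\to0,$$

uniformly over connected graphs. On rings with a small fixed gain, this is of order $N^2$. By Theorem 7, the squared bound of [1] is of order at least $N^3$.

## VI. Conclusions

A second Lyapunov inequality, taken backward in time, strengthens the scalable $\mathcal H_2$ test of [1] without changing its linear growth in the number of agents. Under the stated conditions on the agents and the loss, the resulting bound has the correct dependence on the graph up to a term $O(N)$, and it is asymptotically exact for weakly coupled agents with one integrating mode. Already on a ring, no common quadratic Lyapunov function attains this order. Directed graphs and agents with several integrators in series are not covered by the tightness results.
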